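# Sharp sample sizes for Bayesian last-layer transfer learning with random frozen features

Claude

*Autonomous unpublished manuscript*

## Abstract

A common form of transfer learning (TL) freezes the hidden layers of a network and refits its output weights, with a sparse or a Gaussian prior on their change. We determine how much this choice matters when the inputs are uniform on a sphere in $d$ dimensions, the $p$ frozen neurons have independent uniform directions, and the noise is Gaussian with known variance. Suppose that the source task is fitted consistently and that $d^{k+1}\le p\le\exp(d^\gamma)$ with $\gamma<1$. Let the tasks differ by the degree-$k$ truncation of a network with arbitrary hidden directions, bounded total output weight and a nonvanishing part of degree $k$. Among polynomial target sample sizes, the threshold for posterior consistency is of order $d^k$ for a hierarchical Gaussian prior and $d^k/(\log p)^{k-1}$ for the horseshoe. No prior has a threshold of smaller order if it is independent of the hidden weights and gives mass at least $p^{-O(1)}$ to the unit $\ell_1$-ball. The number of output weights that must change is of order $(d/\log p)^k$. For untruncated differences we find the limiting error of tempered posteriors. For arbitrary features of bounded norm, we show that the horseshoe matches the small-ball exponent of every exchangeable normal scale mixture, up to logarithmic terms and a constant factor in the radius, provided the coefficients have polynomial size.

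## 1 Introduction

Many prediction problems come with few labeled examples, but also with a related problem for which data are plentiful. TL uses the second problem, the source task, to help with the first, the target task (Pan and Yang, 2010). For neural networks, the simplest approach freezes the hidden layers and refits the output weights. A Bayesian version places a prior on the change $\delta$ in these weights.

Abba, Williams and Reich (2024) proposed two such priors: a horseshoe (HS) prior for sparse $\delta$, and a Gaussian prior with a penalized complexity hyperprior for $\delta$ of bounded norm. They bounded the risk of the first in the normal-means problem. When they fine-tuned a network for band gap prediction, the second predicted somewhat better. They suggested that this happens because all last-layer features are functions of the same inputs.

An assumption on $\delta$ cannot settle this issue. Tasks differ as functions, and $\delta$ only represents that difference in the frozen features. We therefore ask how sparse the representation can be, and how much target data a shrinkage prior can save.

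We answer both questions for a layer of $p$ random neurons on the sphere in $\mathbb R^d$, with Gaussian noise of known variance. For a fixed degree $k$, the answers are governed by
$$
N_k:=\frac{d^k}{(\log p)^{k-1}}. \tag{1}
$$
Let $d^{k+1}\le p\le \exp(d^\gamma)$ with $\gamma<1$, and let $n$ be the target sample size.

- If $n=o(N_k)$, posterior draws capture a vanishing fraction of the degree-$k$ part of any task difference of bounded norm. This holds for every prior that is independent of the hidden weights and gives mass $e^{-o(N_k)}$ to the unit $\ell_1$-ball (Theorem 2).
- Suppose that the source fit is consistent and that the difference is the degree-$k$ truncation of a network with bounded total output weight. Then the fully Bayesian HS posterior is consistent whenever $n/N_k\to\infty$ and $n$ is polynomial in $d$. For Gaussian priors the threshold is $d^k$ (Theorems 2 and 4).
- If the degree-$k$ part of such a difference does not vanish, the number of output weights that must change is of order $(d/\log p)^k$, even when the difference comes from one new neuron (Theorem 3).

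The best possible saving in this setting is thus the factor $(\log p)^{k-1}$, and the HS attains it without knowing $k$. The saving is polylogarithmic at polynomial width. When $\log p=d^\gamma$ and $\gamma$ approaches one, the exponent of $d$ in the sample size falls to one for every degree. Theorem 6 adds a comparison of priors that holds for arbitrary features of bounded norm.

The theory of the HS prior (Carvalho, Polson and Scott, 2009) mostly takes a sparse parameter as given (van der Pas, Kleijn and van der Vaart, 2014). Work on TL for high-dimensional regression likewise assumes a sparse or small contrast (Bastani, 2021; Li, Cai and Li, 2022). Neal (1996) observed that heavy-tailed output weights let individual hidden units matter in a very wide network. Our results quantify the statistical value of that effect at finite width.

The closest non-Bayesian results describe the two ends of (1). Ridge regression on random features needs about $d^k$ observations to learn degree $k$, however wide the layer (Ghorbani et al., 2021; Mei, Misiakiewicz and Montanari, 2022). Our Gaussian results are posterior versions of this fact. An $\ell_1$ penalty over all possible neurons avoids the curse of dimensionality (Barron, 1993; Bach, 2017). Celentano, Misiakiewicz and Montanari (2021) showed that polynomially many random features approximate the infinite-width $\ell_b$ problem for $b>1$, and that the case $b=1$ is computationally hard. Sparse random feature methods have also been studied for low-order additive functions (Xie et al., 2021), and trade-offs between width and data for parities learned by gradient descent (Edelman et al., 2023). We know of no earlier matching bounds between the two ends, and of no lower bound in this model that covers general priors.

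Section 2 sets out the model and the priors. Section 3 states the results, and Section 4 discusses their limits.

## 2 Statistical model

The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The frozen features and their combinations are
$$
\phi_j(x):=\psi(w_j^{\rm T}x),\qquad f_\delta:=\sum_{j=1}^p\delta_j\phi_j .
$$
Here $W=(w_1,\dots,w_p)$ consists of independent uniform unit vectors, and the activation $\psi$ is scaled so that $\|\phi_j\|\le1$. This describes a layer that carries no information about the directions in which the tasks differ.

Let $f_{\rm S}$ and $f_{\rm T}$ be the nonrandom source and target regression functions, and put $g:=f_{\rm T}-f_{\rm S}$. The first stage produces any estimate $\hat f_{\rm S}$ from the source data and $W$. Its error is $r:=f_{\rm S}-\hat f_{\rm S}$.

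The target data are $n$ independent pairs $(x_i,Y_i)$, independent of the first stage and of $W$. They satisfy $Y_i=f_{\rm T}(x_i)+\sigma\varepsilon_i$, where $\varepsilon_i$ is standard normal and independent of $x_i$, and $\sigma>0$ is known. The second stage uses the residuals
$$
Z_i:=Y_i-\hat f_{\rm S}(x_i)=h(x_i)+\sigma\varepsilon_i,\qquad h:=g+r .
$$
For a prior $\Pi$ on $\delta$ and a working variance $s\ge\sigma^2$, define
$$
\Pi_n(d\delta)\propto e^{-nL_n(\delta)/(2s)}\,\Pi(d\delta),\qquad L_n(\delta):=\frac1n\sum_{i=1}^n\{Z_i-f_\delta(x_i)\}^2 .
$$
The choice $s=\sigma^2$ gives the ordinary posterior, and larger $s$ gives a tempered posterior. The fine-tuned predictor is $\hat f_{\rm S}+f_\delta$. We measure the prior cost of staying near the source network by
$$
\kappa(\Pi):=-\log\Pi(\|\delta\|_1\le1).
$$

### 2.1 Sparse case

The fully Bayesian HS prior $\Pi^{\rm HS}$ has conditionally independent coordinates
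$$
\delta_j\mid\lambda_j,\tau\sim\text{Normal}(0,\lambda_j^2\tau^2),\qquad \tau,\lambda_1,\dots,\lambda_p\overset{\rm iid}{\sim}\text{Cauchy}_+(0,1).
$$
Restricting to $\tau\le p^{-3}$ shows that $\kappa(\Pi^{\rm HS})=O(\log p)$.

### 2.2 Bounded norm case

A Gaussian prior $\Pi^{\rm G}$ has $\delta\mid\tau\sim\text{Normal}(0,\tau^2I_p)$. We require that $\Pr(y\le\tau\le2y)\ge c_0y^{C_0}$ for all $0<y\le1$, with fixed $c_0,C_0>0$. This includes the penalized complexity prior (Simpson et al., 2017) used by Abba et al. (2024), when its scale and rate are held fixed. Again $\kappa(\Pi^{\rm G})=O(\log p)$.

## 3 Theoretical properties

The proofs are collected in Appendix A.1. Let $P_m$ be the projection onto the space $\mathcal H_m$ of spherical harmonics of degree $m$. Then $P_{\le k}g$ is the best approximation of $g$ by a polynomial of degree $k$, and $P_{>k}g$ is the remainder. Define
$$
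\rho_k(\delta):=\frac{\langle P_kf_\delta,P_kg\rangle}{\|P_kf_\delta\|\,\|P_kg\|},
$$
with value zero when the denominator vanishes. Its square bounds the fraction of the degree-$k$ signal that $f_\delta$ captures:
$$
\|P_k(f_\delta-g)\|^2\ge\{1-\rho_k(\delta)^2\}\|P_kg\|^2. \tag{2}
$$

Fix $k\ge1$ and $B>0$. Unless stated otherwise, $c$, $C$ and $d_0$ are positive constants that depend only on $(k,B,\sigma)$. The first three results hold for any activation, under the following assumption with suitable $c\le1$ and $d_0$.

- **(A1)** $\|g\|\le B$, $\mathbb E\|r\|^2\le1$, $d\ge d_0$ and $d\le p\le e^{cd}$.

**Lemma 1.** *Under (A1), there is an event $\mathcal G$, determined by $W$, with $\Pr(\mathcal G)\ge1-3p^{-4}$, such that every fixed $\delta\in\mathbb R^p$ satisfies*
$$
\mathbb E\big[1_{\mathcal G}\exp\{cN_k\,\rho_k(\delta)^2\}\big]\le C .
$$

Some such event is needed, because one neuron can align with a given direction at a probability cost of only $e^{-O(d)}$. The content of the lemma is that a single event serves for all $\delta$, sparse or dense. The bound can therefore be integrated against any prior.

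**Theorem 2.** *Assume (A1). For every $n\ge1$, every $s\ge\sigma^2$ and every prior $\Pi$ that does not depend on $W$,*
$$
\mathbb E\int\rho_k^2\,d\Pi_n\le C\,\frac{n+\kappa(\Pi)}{N_k}+\frac3{p^4}. \tag{3}
$$
*If $\Pi=\Pi^{\rm G}$ and $p\ge d^{k+1}$, the right side can be replaced by $C\{n+\kappa(\Pi)\}/d^k$.*

The prior in (3) need not be symmetric or exchangeable, and it may even depend on $g$. The theorem concerns posterior draws. For the posterior mean $\bar f$, the Cauchy–Schwarz inequality gives
$$
\langle\bar f,P_kg\rangle^2\le\|P_kg\|^2\int\rho_k^2\,d\Pi_n\int\|f_\delta\|^2d\Pi_n .
$$
Hence, when the bound in (3) vanishes, the mean also misses degree $k$ unless the posterior second moment diverges.

For the upper bounds, let $\nu$ be a signed measure on the unit sphere with total variation at most $B$, and put
$$
g_\nu(x):=\int\psi(v^{\rm T}x)\,\nu(dv).
$$
Such a difference arises when a network is altered by adding, removing or redirecting neurons of bounded total output weight. The next theorem determines how sparse this alteration is when expressed in the last layer.

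**Theorem 3.** *Assume (A1).*

*(a) With probability at least $1-3p^{-4}$, all $\delta\in\mathbb R^p$ satisfy $\rho_k(\delta)^2\le C\|\delta\|_0\{(\log p)/d\}^k$.*

*(b) If $p\ge d^{k+1}$ and $1\le q\le d^k$, there is a random $\delta^*$ with $\mathbb E\|\delta^*\|_0\le q$, $\|\delta^*\|_\infty\le p$ and*
$$
\mathbb E\|f_{\delta^*}-P_{\le k}g_\nu\|^2\le C\Big\{\frac{(d/\log p)^k}{q}+\frac{\log p}{d}\Big\}.
$$

We now let $d\to\infty$, allowing $\nu$ to change with $d$, and assume the following.

- **(A2)** The activation $\psi$ is fixed, continuous and of at most polynomial growth.
- **(A3)** The first stage is consistent: $\mathbb E\|r\|^2\to0$.
- **(A4)** $d^{k+1}\le p\le\exp(d^\gamma)$ and $n\le d^{C_1}$, for fixed $\gamma<1$ and $C_1\ge1$.

**Theorem 4.** *Assume (A2)–(A4). Let $(\Pi,N)$ be either $(\Pi^{\rm HS},N_k)$ or $(\Pi^{\rm G},d^k)$. For every $\eta>0$, the following limits hold in probability.*

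*(a) If $g=P_{\le k}g_\nu$, $s=\sigma^2$ and $n/N\to\infty$, then $\Pi_n(\|f_\delta-g\|>\eta)\to0$.*

*(b) If $g=g_\nu$, $s\to\infty$ and $n/(sN)\to\infty$, then $\Pi_n(\|f_\delta-g\|^2>\|P_{>k}g\|^2+\eta)\to0$.*

Suppose that $\|P_kg\|$ stays bounded away from zero. By (2) and Theorem 2, both thresholds in part (a) are then sharp in order. Moreover, no prior independent of $W$ with $\kappa(\Pi)=o(N_k)$ improves on the HS. Combining part (b) with Theorem 2 gives the learning curve between thresholds.

**Corollary 5.** *Assume (A2), (A3) and $g=g_\nu$. Let $p=\lfloor\exp(d^\gamma)\rfloor$, $n=\lfloor d^\alpha\rfloor$ and $s=\log d$, where $0<\gamma<1<\alpha$. Put*
$$
k^*=\frac{\alpha-\gamma}{1-\gamma}\ \text{ for }\Pi^{\rm HS},\qquad k^*=\alpha\ \text{ for }\Pi^{\rm G}.
$$
*If $k^*$ is not an integer and $k=\lfloor k^*\rfloor$, then for every $\eta>0$,*
$$
\Pi_n\Big(\big|\,\|f_\delta-g\|^2-\|P_{>k}g\|^2\big|>\eta\Big)\to0\quad\text{in probability}.
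$$

For example, with $\gamma=1/2$ and $\alpha=2.6$, the Gaussian posterior learns the difference through degree two and the HS posterior learns it through degree four.

Our last result drops the random feature model. Call $\Pi$ an *exchangeable normal scale mixture* if the $\delta_j$ are independent $\text{Normal}(0,\lambda_j^2)$ given $\lambda$, and $\lambda\in[0,\infty)^p$ has an exchangeable law. This class contains $\Pi^{\rm G}$, spike-and-slab priors with normal slabs, and the usual global-local priors.

**Theorem 6.** *Let the input distribution, the features and $h$ be arbitrary and nonrandom, with $\|\phi_j\|\le1$ and $\|h\|\le B$. Let $\Pi$ be an exchangeable normal scale mixture.*

*(a) Let $0<\epsilon\le1$, $M\ge\max(1,B)$ and $N\ge1$. If $\Pi(\|f_\delta-h\|\le\epsilon,\ \|\delta\|_2\le M)\ge e^{-N}$, then, with a universal constant $C$,*
$$
-\log\Pi^{\rm HS}(\|f_\delta-h\|\le6\epsilon)\le\log p+CN\log(2NM/\epsilon).
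$$

*(b) Consider a sequence of such problems with $n\to\infty$ and $\kappa(\Pi)=O(n)$. Suppose that, for a fixed $C_2$ and every $\epsilon>0$,*
$$
\Pi_n(\|f_\delta-h\|\le\epsilon,\ \|\delta\|_2\le n^{C_2})\to1\quad\text{in probability}.
$$
*If $n'/(n\log n+\log p)\to\infty$, the ordinary HS posterior based on $n'$ observations satisfies*
$$
\mathbb E\int\|\min(|f_\delta-h|,1)\|^2\,d\Pi^{\rm HS}_{n'}\to0 .
$$

The theorem applies to trained features after conditioning on the source data. It assumes neither sparsity nor any eigenvalue condition, and $\log p$ enters only additively.

## 4 Discussion

In the random feature model, a small change in a network is far from a small change in its last layer. At polynomial width, capturing the degree-$k$ part of one new neuron requires changing $d^k$ output weights, up to logarithmic factors. The two priors of Abba et al. (2024) then need sample sizes within logarithmic factors of each other. This is compatible with the modest differences in their experiment, although it does not predict which prior wins on a given data set. A polynomial advantage for the HS appears only when $\log p$ is a power of $d$, so it carries a large computational cost.

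The sharp thresholds use spherical inputs and independent neuron directions. Only Theorem 6 covers trained features in general. The lower bound excludes priors that inspect the hidden weights, and it constrains the posterior mean only through the posterior second moment. Corollary 5 is proved for a slowly tempered posterior, and we do not know the limiting error of the ordinary posterior for untruncated differences. Unknown noise variance and the constants at the thresholds also remain open.

## Appendix A.1: Proofs

### Preliminaries

Write $\ell=\log p$ and $D_m=\dim\mathcal H_m$, so that $c_md^m\le D_m\le d^m$. Let $Q_m$ be the Gegenbauer polynomial with $Q_m(1)=1$, and put $\xi_{m,w}(x)=\sqrt{D_m}\,Q_m(w^{\rm T}x/\sqrt d)$. We use standard facts about these functions (Atkinson and Han, 2012, Chapter 2). For unit vectors $v,w$ and $u\in\mathcal H_m$,
$$
\langle\xi_{m,w},u\rangle=\frac{u(\sqrt d\,w)}{\sqrt{D_m}},\qquad\langle\xi_{m,w},\xi_{m,v}\rangle=Q_m(w^{\rm T}v),\qquad\psi(w^{\rm T}\cdot)=\sum_m\psi_m\xi_{m,w}, \tag{4}
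$$
where $\psi_m$ does not depend on $w$. For uniform $w$,
$$
\mathbb E[\xi_{m,w}\mid w^{\rm T}v=y]=Q_m(y)\xi_{m,v},\qquad\mathbb E[Q_m(w^{\rm T}v)Q_{m'}(w^{\rm T}v)]=\frac{1\{m=m'\}}{D_m}. \tag{5}
$$
Laplace's formula states that $Q_m(y)=\mathbb E(y+\mathrm i\sqrt{1-y^2}\,U)^m$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one, so
$$
|Q_m(y)|\le C_K(y^2+1/d)^{K/2}\quad\text{for all }m\ge K,\ |y|\le1. \tag{6}
$$
Gaussian hypercontractivity, applied to the homogeneous extension of $u\in\mathcal H_m$, gives
$$
\|u\|_{L^b}\le(b-1)^{m/2}\|u\|,\qquad b\ge2. \tag{7}
$$
Under (A2), dominated convergence shows that $\psi_m$ tends to the $m$th normalized Hermite coefficient $\mu_m$ of $\psi$, and that $\sum_m\psi_m^2\to\sum_m\mu_m^2$. Hence
$$
\lim_{K\to\infty}\limsup_{d\to\infty}\sum_{m>K}\psi_m^2=0. \tag{8}
$$

We also use two change-of-measure inequalities familiar from PAC-Bayesian analysis (Catoni, 2007). With ${\rm KL}=D_{\rm KL}(\Pi_n\|\Pi)$,
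$$
\int F\,d\Pi_n\le{\rm KL}+\log\int e^F d\Pi,\qquad\Pi_n(E)\log\frac1{\Pi(E)}\le{\rm KL}+\log2. \tag{9}
$$
For any set $A$ with $\Pi(A)>0$, Jensen's inequality gives
$$
-\log\int e^{-nL_n/(2s)}d\Pi\le-\log\Pi(A)+\frac n{2s}\int L_n\,d\Pi(\cdot\mid A). \tag{10}
$$
The left side is at least KL because $L_n\ge0$. On the unit $\ell_1$-ball we have $\|f_\delta\|\le1$. Taking this ball for $A$ yields
$$
\mathbb E\,{\rm KL}\le Cn+\kappa(\Pi). \tag{11}
$$

### Lower bounds and sparse approximation

Put $\xi_j=\xi_{k,w_j}$ and $F_a=\sum_ja_j\xi_j$, so that $P_kf_\delta=\psi_kF_\delta$. Write $a_I$ for the restriction of $a$ to a set $I$.

For a fixed unit vector $u\in\mathcal H_k$, the variables $\zeta_j=\langle\xi_j,u\rangle$ are independent and centered. By (4) and (7), $\|\zeta_j\|_{L^b}\le(C_3b/d)^{k/2}$ for $b\ge2$. Set $t=e(21C_3\ell/d)^{k/2}$, so that $\ell/t^2$ is a constant multiple of $N_k$. Markov's inequality with $b=21\ell$ gives $\Pr(|\zeta_j|>t)\le p^{-21}$. A union bound over subsets then gives
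$$
\Pr\big(\#\{j:|\zeta_j|>t\}>y\big)\le p^{-20y},\qquad y>0. \tag{12}
$$
The truncated variable $\bar\zeta_j=\zeta_j1\{|\zeta_j|\le t\}$ satisfies $\|\bar\zeta_j\|_{L^b}\le t\sqrt{b/(21\ell)}$ for all $b\ge2$. For $b\le21\ell$ this follows from the moment bound, and for larger $b$ from $|\bar\zeta_j|\le t$. Thus $\bar\zeta_j$ has sub-Gaussian norm at most $CN_k^{-1/2}$. Also $|\mathbb E\bar\zeta_j|\le D_k^{-1/2}p^{-21/2}$. Consequently,
$$
\mathbb E\exp\Big\{cN_k\Big(\sum_ja_j\bar\zeta_j\Big)^2\Big\}\le2\quad\text{whenever }\|a\|_2\le1. \tag{13}
$$

The next lemma is a restricted isometry bound. Its proof adapts the decoupling and halving method of Guédon et al. (2017).

**Lemma 7.** *Assume (A1), and let $q_0=\min(p,\lfloor c_1t^{-2}\rfloor)$ for a small universal $c_1$. Then $q_0\ge1$ and, with probability at least $1-2p^{-4}$,*
$$
\Delta:=\sup\big\{\big|\|F_a\|^2-\|a\|_2^2\big|:\|a\|_2\le1,\ \|a\|_0\le q_0\big\}\le1/100 .
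$$

*Proof.* We have $q_0\ge1$ because $\ell\le cd$. Let $\mathcal N_q$ consist of the vectors in the unit ball that have at most $q$ nonzero entries, all in $p^{-2}\mathbb Z$. Then $|\mathcal N_q|\le p^{4q}$.

For a partition $(I,I^c)$ of the indices, let $E_I$ be the following event. For every $1\le q\le q_0$ and every $a\in\mathcal N_q$ supported on one side, at most $q/2$ indices $j$ on the other side have $|\langle F_a,\xi_j\rangle|>t\|F_a\|$. Call such indices exceptional for $a$. Conditioning on the side that supports $a$ and using (12),
$$
\Pr(E_I^c)\le\sum_{q\ge1}p^{4q-10q}\le2p^{-6}.
$$

Put $H=\sqrt{1+\Delta}$. Let $T(q)$ be the largest value of $|\langle F_a,F_{a'}\rangle|$ over $a,a'\in\mathcal N_q$ supported on opposite sides. On $E_I$, first restrict $a'$ to the indices exceptional for $a$. Then restrict $a$ to the indices exceptional for the restricted $a'$. Each step changes the inner product by at most $tH\sqrt q$. Therefore
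$$
T(q)\le2tH\sqrt q+T(\lfloor q/2\rfloor),\qquad T(0)=0,
$$
and $T(q_0)\le7tH\sqrt{q_0}$.

Rounding a vector toward zero onto the grid changes $F_a$ by at most $1/p$. So on $E_I$, any two $q_0$-sparse vectors in the unit ball that are supported on opposite sides satisfy
$$
|\langle F_a,F_{a'}\rangle|\le H(7t\sqrt{q_0}+2/p).
$$
Off $E_I$, the bound $p$ holds.

Now take $I$ uniformly at random. Then $\|F_a\|^2-\|a\|_2^2=4\,\mathbb E_I\langle F_{a_I},F_{a_{I^c}}\rangle$. By Markov's inequality, $\Pr_I(E_I^c)\le p^{-2}$ except on a set of $W$ of probability at most $2p^{-4}$. Outside that set,
$$
\Delta\le\sqrt{1+\Delta}\,(28\sqrt{c_1}+12/p).
$$
This proves the lemma for small $c_1$ and large $d_0$. ∎

**Proof of Lemma 1.** We may assume that $\psi_k\ne0$ and $P_kg\ne0$, since otherwise $\rho_k\equiv0$. Put $u_0=P_kg/\|P_kg\|$ and
$$
\mathcal G=\{\Delta\le1/100\}\cap\{\max_j|\langle\xi_j,u_0\rangle|\le t\}.
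$$
Then $\Pr(\mathcal G)\ge1-3p^{-4}$. By homogeneity it suffices to consider $\delta=a$ with $\|a\|_2=1$. The main step is to prove that
$$
\Pr(\mathcal G,\ \|F_a\|<1/10)\le Ce^{-cN_k}. \tag{14}
$$
If $q_0=p$, the event is empty. Otherwise $q_0\ell\ge cN_k$. Write $a=a'+a''$, where $a'$ keeps the $q_0$ entries of largest magnitude. Then $\|a''\|_\infty\le q_0^{-1/2}$.

Let $I$ be a fixed set, and let $u\in\mathcal H_k$ be a unit vector independent of $(w_j)_{j\in I}$. We claim that
$$
\Pr\big(\mathcal G,\ |\langle F_{a''_I},u\rangle|>1/100\big)\le Ce^{-cN_k}. \tag{15}
$$
Let $J=\{j\in I:|\langle\xi_j,u\rangle|>t\}$. By (12), $|J|\le10^{-5}q_0$ except with probability $e^{-cN_k}$. In that case, on $\mathcal G$,
$$
\|F_{a''_J}\|^2\le2|J|/q_0\le(1/200)^2 .
$$
By (13), the indices in $I\setminus J$ contribute at most $1/200$ in absolute value, except with probability $2e^{-cN_k}$. This proves (15).

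Put $X=F_{a_I}$ and $X'=F_{a_{I^c}}$. Then
$$
\langle X,X'\rangle=\langle X,F_{a''_{I^c}}\rangle+\langle F_{a''_I},F_{a'_{I^c}}\rangle+\langle F_{a'_I},F_{a'_{I^c}}\rangle .
$$
Bound (15) applies to each of the first two terms, because their two factors are independent. The third term is at most $\Delta/2$ in absolute value, by polarization. Hence, on $\mathcal G$ and except with probability $Ce^{-cN_k}$,
$$
|\langle X,X'\rangle|\le(\|X\|+2)/100. \tag{16}
$$

Now take $I$ uniformly at random. Given $W$, the vector $X-X'$ is a Rademacher sum with $\mathbb E_I\|X-X'\|^2=1$ and $\mathbb E_I\|X-X'\|^4\le3$. By the Paley–Zygmund inequality, $\|X-X'\|^2\ge1/2$ with conditional probability at least $1/12$. If also $\|F_a\|=\|X+X'\|<1/10$, then $\|X\|\ge0.3$ and
$$
-\langle X,X'\rangle=\|X\|^2-\langle X,F_a\rangle\ge0.2\|X\| .
$$
This contradicts (16). The probability in (14) is therefore at most twelve times the probability that $\mathcal G$ holds and (16) fails, which proves (14).

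Finally, on $\mathcal G\cap\{\|F_a\|\ge1/10\}$ we have $\rho_k(a)^2\le100(\sum_ja_j\bar\zeta_j)^2$, with $u=u_0$. Elsewhere $\rho_k(a)^2\le1$. The lemma follows from (13) and (14) after decreasing $c$. ∎

**Proof of Theorem 2.** Apply (9) with $F=cN_k1_{\mathcal G}\rho_k^2$. Since $\Pi$ does not depend on $W$, Jensen's inequality and Lemma 1 give
$$
\mathbb E\log\int e^Fd\Pi\le\log\int\mathbb Ee^F\,d\Pi\le\log(1+C).
$$
Together with (11) and $\Pr(\mathcal G^c)\le3p^{-4}$, this proves (3).

For $\Pi^{\rm G}$, consider $\Gamma=\sum_j\xi_j\otimes\xi_j$ on $\mathcal H_k$. Its summands are independent, positive semidefinite and of norm one, and its mean is $(p/D_k)I$. By the matrix Chernoff inequality (Tropp, 2012), all its eigenvalues lie between $p/(2D_k)$ and $3p/(2D_k)$, except with probability $2D_ke^{-p/(12D_k)}\le Cd^{-k}$.

Given $W$ and $\tau$, the prior law of $F_\delta$ is that of $\tau\Gamma^{1/2}z$, with $z$ standard normal in $\mathcal H_k$. On the eigenvalue event, $\rho_k^2\le3\langle z,u'\rangle^2/\|z\|^2$ for a unit vector $u'$ determined by $W$. Hence $\int\exp(D_k\rho_k^2/12)\,d\Pi^{\rm G}\le\sqrt2$. Now apply (9) and (11) as before. ∎

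**Proof of Theorem 3.** (a) On $\mathcal G$, if $\|\delta\|_0\le q_0$, then $\|F_\delta\|^2\ge0.99\|\delta\|_2^2$ and $\langle F_\delta,u_0\rangle^2\le t^2\|\delta\|_0\|\delta\|_2^2$. If $\|\delta\|_0>q_0$, then $t^2\|\delta\|_0\ge c_1$ and the bound follows from $\rho_k^2\le1$.

(b) The idea is to extrapolate from neurons that are slightly correlated with a direction $v$ to the neuron at $v$ itself. Put $\theta^2=\ell/\{(k+1)d\}$, so that $1/d\le\theta^2\le1/2$. Let $\mathsf L_i$ be the orthonormal Legendre polynomials for the uniform law on $[-1,1]$, and set
$$
\omega(y)=\sum_{i=0}^k\mathsf L_i(1/\theta)\,\mathsf L_i(y/\theta).
$$
Then $|\omega|\le C\theta^{-k}$ on $[-\theta,\theta]$. For $U$ uniform on that interval, $\mathbb E[\omega(U)Q(U)]=Q(1)$ for every polynomial $Q$ of degree at most $k$. Thus $\omega_m:=\mathbb E[\omega(U)Q_m(U)]$ equals one for $m\le k$. By (6), $|\omega_m|\le C\theta$ for all $m>k$.

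The density $\varphi_d$ of $w^{\rm T}v$ is proportional to $(1-y^2)^{(d-3)/2}$. For $|y|\le\theta$ and large $d_0$,
$$
2\theta\varphi_d(y)\ge c\,\theta\sqrt d\,e^{-d\theta^2}\ge p^{-1/(k+1)}\ge q/p .
$$
Write $\nu=\chi\nu_0$, where $\nu_0$ is a probability measure and $|\chi|\le B$. Independently for each $j$, draw $v_j\sim\nu_0$ and put $y_j=w_j^{\rm T}v_j$. Keep neuron $j$ with probability
$$
\frac{q\,1\{|y_j|\le\theta\}}{2\theta p\,\varphi_d(y_j)}\le1 .
$$
Set $\delta_j^*=\chi(v_j)\omega(y_j)/q$ for kept neurons and $\delta_j^*=0$ otherwise. Then $\|\delta^*\|_\infty\le C\theta^{-k}\le p$.

Each neuron is kept with probability $q/p$. Given that it is kept, $y_j$ is uniform on $[-\theta,\theta]$ and independent of $v_j$. By (4) and (5), $\mathbb Ef_{\delta^*}=\sum_m\omega_mP_mg_\nu$, which is within $C\theta$ of $P_{\le k}g_\nu$. By independence,
$$
\mathbb E\|f_{\delta^*}-\mathbb Ef_{\delta^*}\|^2\le\mathbb E\|\delta^*\|_2^2\le C\theta^{-2k}/q .
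$$
Adding the squared bias and the variance proves the bound. ∎

### Posterior upper bounds

Lemmas 8 and 9 hold for an arbitrary input distribution and arbitrary fixed features with $\|\phi_j\|\le1$.

**Lemma 8.** *Let $0<\eta\le1\le M$. If $a$ is supported in $S$ and $\|a\|_\infty\le M$, then, for a universal $c\in(0,1)$,*
$$
\Pi^{\rm HS}\big(\{j:|\delta_j|\ge\eta\}=S,\ \|f_\delta-f_a\|\le(2|S|+1)\eta\big)\ge\frac{c\eta}p\Big(\frac{c\eta^2}{pM^2}\Big)^{|S|}.
$$

*Proof.* The event $\eta/(12p)\le\tau\le\eta/(6p)$ has probability at least $c\eta/p$. Condition on such a $\tau$, so that the coordinates are independent.

We have $\Pr(\max_{j\notin S}\lambda_j>4p)\le1/6$ and $\mathbb E[\lambda_j^21\{\lambda_j\le4p\}]\le3p$. Therefore
$$
\mathbb E\Big[\big(\|\delta_{S^c}\|_2^2+\|f_{\delta_{S^c}}\|^2\big)1\{\max_{j\notin S}\lambda_j\le4p\}\Big]\le6\tau^2p^2\le\eta^2/6 .
$$
So both norms are below $\eta$ with probability at least $2/3$.

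For $j\in S$, require $\delta_j\in a_j+{\rm sign}(a_j)[\eta,2\eta]$, with ${\rm sign}(0)=1$. The event $\lambda_j\tau\in[M,2M]$ has probability at least $c\tau/M$. On it, the conditional density of $\delta_j$ is at least $c/M$ throughout $[-3M,3M]$. Multiplying these bounds proves the lemma. ∎

**Lemma 9.** *Let $h$ be fixed, $s=\sigma^2$ and $\mathcal D(\delta)=\|\min(|f_\delta-h|,1)\|^2$. For every prior and every fixed set $A$,*
$$
\mathbb E\int\mathcal D^2\,d\Pi_n\le C\Big\{\sup_{\delta\in A}\|f_\delta-h\|^2+\frac{1-\log\Pi(A)}n\Big\}.
$$

*Proof.* One statistic tests $h$ against all alternatives at once. Put
$$
G=\frac1n\sum_i\exp\Big[-\frac{\{Z_i-h(x_i)\}^2}{2\sigma^2}\Big]-\frac1{\sqrt2}.
$$
Then $\mathbb EG=0$ and $\mathbb EG^2\le1/(4n)$. Let $\mathbb E_\delta$ denote expectation when the regression function is $f_\delta$. A Gaussian integral gives
$$
-\mathbb E_\delta G=\frac1{\sqrt2}\,\mathbb E_x\big[1-e^{-(f_\delta-h)^2/(4\sigma^2)}\big]\ge c\,\mathcal D(\delta).
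$$
Put $V_\delta=G-\mathbb E_\delta G$. Hoeffding's lemma implies $\mathbb E_\delta e^{nV_\delta^2}\le\sqrt2$.

Let $\Lambda_\delta$ be the likelihood ratio of $f_\delta$ to $h$. By Jensen's inequality,
$$
n\int V_\delta^2\,d\Pi_n\le\log\int e^{nV_\delta^2}\Lambda_\delta\,d\Pi-\log\int\Lambda_\delta\,d\Pi .
$$
The first term on the right has expectation at most $\log\sqrt2$. Restricting the last integral to $A$ and using Jensen's inequality again,
$$
-\mathbb E\log\int\Lambda_\delta\,d\Pi\le-\log\Pi(A)+\frac n{2\sigma^2}\sup_A\|f_\delta-h\|^2 .
$$
The lemma follows because $c^2\mathcal D^2\le2V_\delta^2+2G^2$. ∎

**Lemma 10.** *In the setting of Theorem 4, for each $\epsilon>0$ there is a fixed $K$ such that $\Pi_n(\|P_{>K}f_\delta\|>\epsilon\|f_\delta\|)\to0$ in probability.*

*Proof.* This is immediate if $\psi$ is a polynomial. Otherwise infinitely many $\mu_m$ are nonzero. With probability tending to one,
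$$
\max_{i\ne j}(w_i^{\rm T}w_j)^2\le6\ell/d\le6d^{\gamma-1}.
$$
By (6), we can fix $J$ with $\mu_J\ne0$ such that, on this event and for large $d$, $|Q_m(w_i^{\rm T}w_j)|\le\vartheta:=d^{-C_1-1}$ for all $m\ge J$ and $i\ne j$.

Let $K\ge J$, and let $\mathcal M$ be either $\{J\}$ or $\{m:m>K\}$. By (4),
$$
\sum_{m\in\mathcal M}\|P_mf_\delta\|^2=\Big(\sum_{m\in\mathcal M}\psi_m^2\Big)\Big(\|\delta\|_2^2+\sum_{i\ne j}H_{ij}\delta_i\delta_j\Big),\qquad|H_{ij}|\le\vartheta .
$$
Under either prior, the signs of the $\delta_j$ are independent and uniform given their magnitudes. The last sum is a quadratic form in these signs, with Frobenius norm at most $\vartheta\|\delta\|_2^2$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), its absolute value exceeds $\|\delta\|_2^2/2$ with prior probability at most $2e^{-c/\vartheta}$.

Hence, outside a set of prior probability $4e^{-c/\vartheta}$,
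$$
\|P_{>K}f_\delta\|^2\le3\psi_J^{-2}\Big(\sum_{m>K}\psi_m^2\Big)\|f_\delta\|^2 .
$$
By (8), the factor on the right is eventually below $\epsilon^2$ if $K$ is large. By (9) and (11), the excluded set has posterior probability $O_P\{\vartheta(n+\ell)\}=o_P(1)$. ∎

**Proof of Theorem 4.** *Step 1: prior mass.* We show that, for each fixed $\epsilon\in(0,1)$,
$$
-\log\Pi(A)=o_P(n/s),\qquad A=\{\delta:\|f_\delta-P_{\le k}g\|\le\epsilon\}. \tag{17}
$$
A diagonal argument then gives (17) for some sequence $\epsilon=\epsilon_d\to0$. We use that sequence to define $A$ in the later steps.

For the HS, choose $q\le d^k$ with $q(\ell/d)^k\to\infty$ and $q\ell=o(n/s)$. Theorem 3(b) gives $\|f_{\delta^*}-P_{\le k}g\|=o_P(1)$ and $\|\delta^*\|_0=O_P(q)$. Lemma 8, with $\eta=p^{-2}$ and $M=p$, gives $-\log\Pi(A)=O_P(q\ell)$.

For the Gaussian prior, put
$$
\delta_j^\dagger=\frac1p\sum_{m\le k}D_m\int Q_m(w_j^{\rm T}v)\,\nu(dv).
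$$
By (5), $\mathbb Ef_{\delta^\dagger}=P_{\le k}g$ and
$$
\mathbb E\|f_{\delta^\dagger}-P_{\le k}g\|^2\le\mathbb E\|\delta^\dagger\|_2^2\le Cd^k/p\to0 .
$$
If $\epsilon/8\le\tau\sqrt p\le\epsilon/4$, the symmetric set $\{\|f_\delta\|\le\epsilon/2\}$ has conditional probability at least $3/4$. Translating a symmetric set by $\delta^\dagger$ multiplies its Gaussian measure by at least $\exp\{-\|\delta^\dagger\|_2^2/(2\tau^2)\}$. Hence $-\log\Pi(A)=O_P(d^k+\ell)$, which proves (17).

*Step 2: truncation.* Suppose that a random variable $X=X_1+X_2$ has $\|X_1\|_{L^4}\le C'\|X\|$ and $\|X_2\|\le\epsilon\|X\|$. Then, for $0<y\le\|X\|$ and $T>0$,
$$
\|\min(|X|,T)\|\ge(1-2\epsilon)y-(C'y)^2/T. \tag{18}
$$
To see this, scale $X$ down to norm $y$, and use $\min(|X|,T)\ge|X_1|-X_1^2/T-|X_2|$.

We apply (18) to $X=f_\delta-h$ in part (a) and to $X=f_\delta-h-\sigma\varepsilon$ in part (b). In both cases take $X_2=P_{>K}f_\delta-r$. By (A2) and (7), $\|g\|_{L^4}$ is bounded and $\|P_{\le K}f_\delta\|_{L^4}\le C_K\|f_\delta\|$. When $\|r\|\le1$ and $\|X\|$ is bounded away from zero, $1+\|f_\delta\|=O(\|X\|)$.

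So for any $\epsilon>0$, Lemma 10 and (A3) provide a constant $C'$ and a set $\mathcal R$, determined by $W$, such that $\Pi_n(\mathcal R)\to1$ in probability. With probability tending to one, (18) holds for all $\delta\in\mathcal R$ for which $\|X\|$ exceeds a given positive constant.

*Step 3: part (a).* With probability tending to one, $\|f_\delta-g\|>\eta$ implies $\|X\|\ge\eta/2$. Apply (18) with $y=\eta/2$, $\epsilon=1/8$ and a large fixed $T\ge1$. It shows that $\mathcal D(\delta)\ge\eta^2/(16T^2)$ for all such $\delta\in\mathcal R$. Lemma 9, applied conditionally on $(W,r)$, and (17) give $\int\mathcal D^2d\Pi_n=o_P(1)$. This proves (a).

*Step 4: part (b).* Put $R=\sigma^2+\|P_{>k}g\|^2$ and
$$
E=\{\delta\in\mathcal R:\|f_\delta-g\|^2>\|P_{>k}g\|^2+\eta\}.
$$
With probability tending to one, $\|X\|^2\ge R+3\eta/4$ on $E$. By (18), with $\epsilon$ small and $T$ large but fixed, $\|\min(|X|,T)\|^2\ge R+\eta/2$ on $E$. Replace each squared residual in $L_n$ by its minimum with $T^2$, and apply Hoeffding's lemma. This gives
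$$
\mathbb E\Big[\int_Ee^{-nL_n/(2s)}d\Pi\ \Big|\ W,r\Big]\le\exp\Big\{-\frac n{2s}\Big(R+\frac\eta2-\frac{T^4}{16s}\Big)\Big\}.
$$

For the normalizing constant, write
$$
Z_i-f_\delta(x_i)=\{\sigma\varepsilon_i+P_{>k}g(x_i)\}+(r+P_{\le k}g-f_\delta)(x_i).
$$
The first term has a bounded fourth moment, so its empirical second moment is $R+o_P(1)$. The empirical second moment of the second term, averaged over $\Pi(\cdot\mid A)$, is $o_P(1)$ by Markov's inequality. By (10) and (17), the normalizing constant is at least $\exp[-n\{R+o_P(1)\}/(2s)]$. Since $s\to\infty$ and $n/s\to\infty$, it follows that $\Pi_n(E)\to0$ in probability. ∎

**Proof of Corollary 5.** Here $N_m$ is of order $d^{\gamma+m(1-\gamma)}$. Since $k<k^*$, Theorem 4(b) gives the upper bound on the error.

Every fixed $m>k$ exceeds $k^*$, so Theorem 2 gives $\int\rho_m^2\,d\Pi_n=o_P(1)$. By (2), for each fixed $K$ and with posterior probability tending to one,
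$$
\|f_\delta-g\|^2\ge\sum_{k<m\le K}\|P_mg\|^2-\eta/2 .
$$
Finally, $\|P_{>K}g\|^2\le B^2\sum_{m>K}\psi_m^2$. By (8), this is eventually below $\eta/2$ if $K$ is large. ∎

**Proof of Theorem 6.** (a) Put $\beta=N/\epsilon^2$ and $\beta'=N/M^2$. Given the scales $\lambda$ of $\Pi$, define
$$
\mathcal Z(\lambda)=\mathbb E\Big[\exp\Big\{-\frac\beta2\|f_\delta-h\|^2-\frac{\beta'}2\|\delta\|_2^2\Big\}\,\Big|\,\lambda\Big].
$$
The hypothesis gives $\mathbb E\mathcal Z\ge e^{-2N}$. Since $\mathcal Z\le1$, the event $\mathcal E=\{\mathcal Z\ge e^{-3N}\}$ has probability at least $e^{-2N}-e^{-3N}\ge e^{-3N}$.

Put $v_j=\beta\lambda_j^2/(1+\beta'\lambda_j^2)$ and $\Gamma=\sum_jv_j\,\phi_j\otimes\phi_j$. Gaussian integration gives
$$
-2\log\mathcal Z=\sum_j\log(1+\beta'\lambda_j^2)+\log\det(I+\Gamma)+\beta\langle h,(I+\Gamma)^{-1}h\rangle .
$$
On $\mathcal E$, each of these three nonnegative terms is at most $6N$. The bound on the first implies $\sum_jv_j\le V:=6NM^2/\epsilon^2$.

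Let $G_S$ be the Gram matrix of $(\phi_j)_{j\in S}$. Given $\lambda\in\mathcal E$, draw $S$ from the determinantal law
$$
\Pr(S\mid\lambda)=\frac{\det G_S\,\prod_{j\in S}v_j}{\det(I+\Gamma)} .
$$
The probabilities sum to one by the principal minor expansion. When $\det G_S>0$, let $a^S$ be the coefficient vector of the projection of $h$ onto the span of $(\phi_j)_{j\in S}$. Then, conditionally on $\lambda$,
$$
\begin{aligned}
\mathbb E|S|&={\rm tr}\{\Gamma(I+\Gamma)^{-1}\}\le\log\det(I+\Gamma)\le6N,\\
\mathbb E\|f_{a^S}-h\|^2&=\langle h,(I+\Gamma)^{-1}h\rangle\le6\epsilon^2,\\
\mathbb E\|a^S\|_2^2&\le\|h\|^2\sum_jv_j\le M^2V .
\end{aligned}
$$
The two identities are known from column subset selection (Dereziński, Khanna and Mahoney, 2020). The first follows by differentiating the expansion of $\det(I+y\Gamma)$ at $y=1$. The second follows by expanding $\det(I+\Gamma+h\otimes h)$.

For the third line, note that $|a_j^S|$ times the distance from $\phi_j$ to the span of the other selected features is at most $\|h\|$. Thus $(a_j^S)^2\det G_S\le\|h\|^2\det G_{S\setminus\{j\}}$. Weighting by $\prod_{i\in S}v_i$ and summing over $S$ and $j\in S$ gives the bound.

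Call $S$ good if $\det G_S>0$ and
$$
|S|\le24N,\qquad\|f_{a^S}-h\|^2\le24\epsilon^2,\qquad\|a^S\|_2^2\le4M^2V .
$$
This property does not depend on $\lambda$. By Markov's inequality, it has conditional probability at least $1/4$ on $\mathcal E$. Hadamard's inequality gives $\Pr(S\mid\lambda)\le\prod_{j\in S}v_j$. Exchangeability and Maclaurin's inequality then yield
$$
\frac{e^{-3N}}4\le\sum_{S\ {\rm good}}\mathbb E\Big[1\Big\{\sum_jv_j\le V\Big\}\prod_{j\in S}v_j\Big]\le\sum_{S\ {\rm good}}\Big(\frac Vp\Big)^{|S|}.
$$
Hence $\sum_{S\ {\rm good}}p^{-|S|}\ge e^{-3N}V^{-24N}/4$.

Apply Lemma 8 to each good $S$, with $a=a^S$, $\eta=\epsilon/(49N)$ and coefficient bound $2M\sqrt V$. The resulting events are disjoint, and each lies in $\{\|f_\delta-h\|\le6\epsilon\}$. Their total probability is at least
$$
\frac{c\eta}p\Big(\frac{c\eta^2}{4M^2V^2}\Big)^{24N}\frac{e^{-3N}}4 .
$$
Taking logarithms proves (a).

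(b) Fix $\epsilon\in(0,1]$. By (9) and (11), a fixed set whose expected posterior probability tends to one has prior probability at least $e^{-O(n)}$. Part (a) therefore gives
$$
-\log\Pi^{\rm HS}(\|f_\delta-h\|\le6\epsilon)=O(n\log n+\log p)=o(n').
$$
By Lemma 9, $\limsup\mathbb E\int\mathcal D^2\,d\Pi^{\rm HS}_{n'}\le C\epsilon^2$. Letting $\epsilon\downarrow0$ and applying the Cauchy–Schwarz inequality completes the proof. ∎
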